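# A short proof of interlacing for low-rank modifications of saddle point preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Greif and Overton on saddle point matrices with a positive definite (1,1) block and a constraint matrix of full row rank. The theorem locates the eigenvalues obtained with a block diagonal preconditioner whose (1,1) block is augmented by some of the constraints, with a sufficiently large common weight. Our proof reads all of its assertions off the inertia of one Schur complement, and treats modifications of every rank at once. It shows that the interlacing inequalities hold for every positive weight. A large weight is needed only for the assertion about eigenvalues below $-1$, and we find the exact threshold.

**Key words.** saddle point systems, preconditioners, Schur complement, inertia, interlacing

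**AMS subject classifications.** 65F08, 15A42, 90C22

## 1. Introduction

We study the saddle point matrix and the preconditioner

$$
\mathbf H=\begin{bmatrix}\mathbf E^{-1}&\mathbf A^T\\ \mathbf A&0\end{bmatrix},
\qquad
\mathbf K=\begin{bmatrix}\mathbf E^{-1}+\mathbf A^T\mathbf V\mathbf A&0\\ 0&\beta^{-1}\mathbf I\end{bmatrix}.
\tag{1.1}
$$

Throughout, $\mathbf E\in\mathbb R^{n\times n}$ is symmetric positive definite, $\mathbf A\in\mathbb R^{m\times n}$ has rank $m<n$, and $\beta>0$. The weight matrix $\mathbf V$ is diagonal, with $s$ diagonal entries equal to $\beta$ and $k=m-s$ equal to zero, where $0\le s\le m$. Each zero removes a row of $\mathbf A$ from the preconditioner and makes products with its (1,1) block cheaper. The question is what this saving does to the spectrum of $\mathbf K^{-1}\mathbf H$.

For $k=0$, the analysis of Greif and Schötzau [5] shows that $n$ eigenvalues equal $1$ and the others lie in $(-1,0)$. The main theorem of Greif and Overton [4, Theorem 3.2] concerns general $k$ and sufficiently large $\beta$. It states that $k$ eigenvalues move above $1$, that $k$ move below $-1$, and that the remaining negative ones interlace with those for $k=0$.

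The proof in [4] is the only one we know of. It constructs the eigenvectors for the eigenvalue $1$, reduces the rest of the problem to a hyperbolic quadratic eigenvalue problem, and solves that problem for $k=0$. For $k=1$ it then derives a secular function and studies its poles, derivative and limits. The passage to $k>1$ by successive rank-one changes is indicated without details.

We instead count the eigenvalues on either side of each bound in the theorem. One block elimination in $\mathbf H-t\mathbf K$ is enough, because the Schur complement simplifies whenever $t$ is one of these bounds. No quadratic eigenvalue problem has to be solved, and there is no secular function, no induction on $k$, and no separate treatment of $k=0$.

The tools are classical. Counting eigenvalues by inertia is known as spectrum slicing [9], and the inertia formula for Schur complements is due to Haynsworth [6]. Our dimension count is the usual one behind the inequalities of Cauchy and Weyl [9]. The closest precedent for the method that we know in preconditioning is the work of Bradley and Greif [3], who use the inertia of a shifted matrix to count the eigenvalues below, at and above $1$ for double saddle point systems. For inertia counts in quadratic and other nonlinear problems see [7, 8], and for interlacing under one-dimensional perturbations of hyperbolic quadratic polynomials see [2]. Our proof needs only the spectral theorem and Sylvester's law of inertia, which says that congruent real symmetric matrices have the same numbers of positive, zero and negative eigenvalues.

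Section 2 carries out the elimination, and Section 3 proves the theorem. Section 4, which is not needed for the proof, recovers its application to semidefinite programming.

Eigenvalues are counted with multiplicity. Those of $\mathbf K^{-1}\mathbf H$ are real, since $\mathbf K$ is positive definite, and we write them as $\nu_1\ge\dots\ge\nu_{n+m}$. Those of $\mathbf M=\mathbf A\mathbf E\mathbf A^T$ are $0<\gamma_1\le\dots\le\gamma_m$.

## 2. Counting eigenvalues with a Schur complement

Let $\mathbf A_0$ consist of the $k$ rows of $\mathbf A$ that have weight zero, so that $\mathbf A^T\mathbf V\mathbf A=\beta(\mathbf A^T\mathbf A-\mathbf A_0^T\mathbf A_0)$. Let $\mathbf M_0=\mathbf A_0\mathbf E\mathbf A_0^T$ be the corresponding principal submatrix of $\mathbf M$, and set

$$
\mathbf P=\mathbf E^{1/2}\mathbf A^T\mathbf A\mathbf E^{1/2},
\qquad
\mathbf Q=\mathbf E^{1/2}\mathbf A_0^T\mathbf A_0\mathbf E^{1/2}.
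$$

These $n\times n$ matrices are positive semidefinite, of ranks $m$ and $k$. For any matrix $\mathbf G$, the products $\mathbf G^T\mathbf G$ and $\mathbf G\mathbf G^T$ have the same nonzero eigenvalues. Hence the nonzero eigenvalues of $\mathbf P$ are $\gamma_1,\dots,\gamma_m$, and those of $\mathbf Q$ are the eigenvalues of $\mathbf M_0$.

**Lemma 2.1.** *For real $t\ne0$, let*

$$
\mathbf S(t)=(1-t)\Big(\mathbf I+\beta\,\frac{1+t}{t}\,\mathbf P\Big)+t\beta\,\mathbf Q .
$$

*The numbers of eigenvalues of $\mathbf K^{-1}\mathbf H$ above, at and below $t$ are, respectively, the numbers of positive, zero and negative eigenvalues of $\operatorname{diag}(\mathbf S(t),\,-t\mathbf I_m)$.*

*Proof.* The symmetric matrix $\mathbf K^{-1/2}\mathbf H\mathbf K^{-1/2}-t\mathbf I$ has eigenvalues $\nu_j-t$ and is congruent to

$$
\mathbf H-t\mathbf K=
\begin{bmatrix}(1-t)\mathbf E^{-1}-t\mathbf A^T\mathbf V\mathbf A&\mathbf A^T\\ \mathbf A&-(t/\beta)\mathbf I_m\end{bmatrix}.
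$$

By symmetric elimination with the (2,2) block as pivot, this is congruent to

$$
\operatorname{diag}\Big((1-t)\mathbf E^{-1}-t\mathbf A^T\mathbf V\mathbf A+\frac\beta t\mathbf A^T\mathbf A,\ \ -\frac t\beta\mathbf I_m\Big).
$$

Multiply on both sides by $\operatorname{diag}(\mathbf E^{1/2},\beta^{1/2}\mathbf I_m)$. The first block becomes $(1-t)\mathbf I-t\beta(\mathbf P-\mathbf Q)+(\beta/t)\mathbf P=\mathbf S(t)$, and the second becomes $-t\mathbf I_m$. Now apply Sylvester's law. ∎

## 3. Interlacing for the preconditioned matrix

If the quadratic form of a symmetric matrix is nonnegative on a subspace of dimension $d$, then the matrix has at least $d$ nonnegative eigenvalues. Indeed, that subspace meets the span of the eigenvectors with negative eigenvalues only in $0$. The same holds with the signs reversed. This observation and Lemma 2.1 give the theorem.

**Theorem 3.1.** *Let $\mathbf H$ and $\mathbf K$ be as in (1.1), and put*

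$$
t_i=\frac{-\beta\gamma_i}{\beta\gamma_i+1},\qquad i=1,\dots,m .
$$

*For every $\beta>0$,*

$$
\nu_j>1,\qquad j=1,\dots,m-s; \tag{3.1}
$$

$$
\nu_j=1,\qquad j=m-s+1,\dots,n; \tag{3.2}
$$

$$
-1<t_{j+m-s}\le\nu_{n+j}\le t_j<0,\qquad j=1,\dots,s. \tag{3.3}
$$

*If $s<m$, the remaining eigenvalues satisfy*

$$
\nu_j<-1,\qquad j=n+s+1,\dots,n+m, \tag{3.4}
$$

*if and only if $\beta>2/\lambda_{\min}(\mathbf M_0)$.*

*Proof.* We have $-1<t_i<0$ and $\beta(1+t_i)/t_i=-1/\gamma_i$. Therefore

$$
\mathbf S(1)=\beta\mathbf Q,\qquad
\mathbf S(-1)=2\mathbf I-\beta\mathbf Q,\qquad
\mathbf S(t_i)=(1-t_i)(\mathbf I-\mathbf P/\gamma_i)+t_i\beta\mathbf Q .
$$

We apply Lemma 2.1 at these points.

At $t=1$, the matrix $\operatorname{diag}(\beta\mathbf Q,-\mathbf I_m)$ has exactly $k$ positive and $n-k$ zero eigenvalues. This gives (3.1) and (3.2).

At $t=-1$, the matrix $\operatorname{diag}(2\mathbf I-\beta\mathbf Q,\mathbf I_m)$ has as many negative eigenvalues as $\mathbf M_0$ has eigenvalues greater than $2/\beta$. Thus the last $k$ of the $\nu_j$ lie below $-1$ if and only if all $k$ eigenvalues of $\mathbf M_0$ exceed $2/\beta$. This is the assertion about (3.4).

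For the upper bound in (3.3), take $t=t_j$ and fix an orthonormal basis of eigenvectors of $\mathbf P$. On the span of those belonging to $\gamma_j,\dots,\gamma_m$, both terms of $\mathbf S(t_j)$ have nonpositive quadratic forms. Hence at least $m-j+1$ of the $n+m$ eigenvalues of $\mathbf K^{-1}\mathbf H$ are at most $t_j$. That is, $\nu_{n+j}\le t_j$.

For the lower bound, take $t=t_i$ with $i=j+k$. The form of $\mathbf I-\mathbf P/\gamma_i$ is nonnegative on the span of $\operatorname{null}(\mathbf P)$ and the basis vectors belonging to $\gamma_1,\dots,\gamma_i$. This span has dimension $n-m+i$. Its intersection with $\operatorname{null}(\mathbf Q)$ has dimension at least $n-m+i-k=n-m+j$, and there the form of $\mathbf S(t_i)$ is nonnegative. Adding the $m$ positive eigenvalues of $-t_i\mathbf I_m$, we find that at least $n+j$ eigenvalues of $\mathbf K^{-1}\mathbf H$ are at least $t_i$. That is, $\nu_{n+j}\ge t_{j+k}$. ∎

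The theorem of Greif and Overton is the statement that (3.1)–(3.4) hold for sufficiently large $\beta$, so it is contained in Theorem 3.1. Since $\mathbf M_0$ is a principal submatrix of $\mathbf M$, we have $\lambda_{\min}(\mathbf M_0)\ge\gamma_1$. Thus $\beta>2/\gamma_1$ suffices whichever rows are removed.

To illustrate the threshold, take $\mathbf E=\mathbf I_2$, $\mathbf A=[\,1\ \ 0\,]$ and $s=0$, so that $\mathbf M_0=1$. The eigenvalues of $\mathbf K^{-1}\mathbf H$ are $1$ and $(1\pm\sqrt{1+4\beta})/2$, and the negative one crosses $-1$ at $\beta=2$.

## 4. Application to semidefinite programming

In an interior point method, $\mathbf M$ changes with the centering parameter, and so does the meaning of "sufficiently large $\beta$". Since (3.3) holds for all $\beta>0$, it can be applied directly. We use it to recover [4, Theorem 4.5].

Consider a semidefinite program with linearly independent symmetric constraint matrices $A_1,\dots,A_m$ of order $N\ge2$. Let $n=N^2$, and let the $i$th row of $\mathbf A$ be $(\operatorname{vec}A_i)^T$. On the central path, the primal and dual matrices $X^\mu$ and $Z^\mu$ are positive definite and satisfy $X^\mu Z^\mu=\mu I$. As in [4], we take

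$$
\mathbf E=X^\mu\otimes(Z^\mu)^{-1}=\mu^{-1}X^\mu\otimes X^\mu .
$$

Assume that $X^\mu\to RR^T$ as $\mu\downarrow0$, where $R\in\mathbb R^{N\times r}$ has rank $r$. *Dual nondegeneracy* means that the matrices $R^TA_iR$ span the space of symmetric $r\times r$ matrices, whose dimension is $p=r(r+1)/2$. We write $f=\Theta(g)$ if $f/g$ stays between two positive constants as $\mu\downarrow0$.

**Corollary 4.1.** *In this setting, assume dual nondegeneracy and let $\beta=\Theta(\mu^{-\alpha})$ with $\alpha\ge0$. Then at least $\max(0,p+s-m)$ eigenvalues of $\mathbf K^{-1}\mathbf H$ are $-1+\Theta(\mu^{\alpha+1})$.*

*Proof.* Following [1] and [4], we take the limit of $\mu\mathbf M$. Its $(i,j)$ entry is $\operatorname{tr}(A_iX^\mu A_jX^\mu)$, so it converges to the Gram matrix of the $R^TA_iR$ in the trace inner product. That matrix is positive semidefinite of rank $p$, and hence $\gamma_i=\Theta(\mu^{-1})$ for $i>m-p$. For $m-p<j\le s$, (3.3) gives

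$$
\frac1{\beta\gamma_{j+k}+1}\le 1+\nu_{n+j}\le\frac1{\beta\gamma_j+1},
$$

and both bounds are $\Theta(\mu^{\alpha+1})$. ∎

## 5. Conclusions

The interlacing theorem of Greif and Overton follows from evaluating one Schur complement at $1$, at $-1$ and at the points $t_i$. Under the assumptions of Section 1, removing $k$ rows from the augmentation always moves exactly $k$ eigenvalues above $1$, and the interlacing inequalities hold for every $\beta>0$. The number of eigenvalues below $-1$ equals the number of eigenvalues of $\beta\mathbf M_0$ above $2$, so it does not depend on the rows that are retained.
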